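# Asymptotic inadmissibility of the linear blend among multivariate frequency polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper asks how the heights of a $d$-dimensional histogram should be joined to form a frequency polygon. We consider all nonnegative weights on the $2^d$ surrounding cells that reproduce affine functions, and compare them by asymptotic integrated mean square error (IMSE). The data form a stationary random field without ties, with summable mixing coefficients and a density in the Sobolev space $H^2$. In every dimension $d\ge2$, one choice of weights beats the standard linear blend for all such densities. For $d\ge3$ this is possible without changing the leading bias. When $d\to\infty$ after the sample size, the largest relative efficiency that can be guaranteed for all densities is equivalent to an explicit constant times $d^{-1/2}\{2/(3\kappa)\}^d$, where $\kappa=\int_0^1u^u(1-u)^{1-u}du\approx0.618$. The weights of least Euclidean norm attain it asymptotically. An exponential gain is also obtained over other tensor-product estimators, including the edge frequency polygon.

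**Keywords** Density estimation · Frequency polygons · Linear blend · Random field · Rényi entropy

## 1 Introduction

We study here the choice of the interpolation that turns a multivariate histogram into a frequency polygon. On the line, consecutive heights are joined by segments. In $\mathbb R^d$, a point is surrounded by $2^d$ cell centres, and there are many ways of averaging their heights. Carbon and Duchesne (2024) mention this freedom and adopt the *linear blend frequency polygon* (LBFP) of Terrell (1983) and Hjort (1986), whose weights are products of univariate weights. Its classical competitor is linear interpolation on a triangulation, see Scott (1985a, 2015). We ask whether the linear blend is the best choice and, if it is not, how much it loses. We know of no earlier work that optimizes over this choice.

Let $\{X_{\mathbf i},\mathbf i\in\mathbb Z^N\}$ be a strictly stationary field with values in $\mathbb R^d$ and marginal density $f$. It is observed on $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\hat{\mathbf n}=n_1\cdots n_N$ sites. Dependence will be measured by
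$$\alpha(\mathbf i)=\sup\{|P(E\cap F)-P(E)P(F)|:\ E\in\sigma(X_{\mathbf 0}),\ F\in\sigma(X_{\mathbf i})\}.$$

For univariate frequency polygons under dependence, see Carbon et al. (1997), Carbon (2006), Carbon et al. (2010) and El Machkouri (2013). The averaged shifted histogram (Scott 1985b; Hjort 1986) and the edge frequency polygon (Jones et al. 1998) improve the constants by using more cells in each direction. Our improvements keep the cells and the univariate weights, and change only the way in which the directions are combined.

Interpolation weights form a probability law with prescribed margins. The linear blend is the law of largest Shannon entropy, see Gupta et al. (2006). The variance of the estimator, however, depends on the sum of the squared weights, that is, on the Rényi entropy of order two. For two margins, this entropy was maximized by Calvillo and Romero (2016) and by Bertrand (2026), who lists the case of more margins as open. Bunte and Lapidoth (2016) showed that, under marginal or autocovariance constraints, maximal Rényi entropy rates of order above one are given by Shannon entropy. Their principle explains the exponential orders below. We also determine the polynomial factor and the exact constant for binary margins. In addition we control the correlations of the optimizer, since these enter the bias.

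Section 2 states the results. Theorem 1 extends the known IMSE expansion to general weights. Theorem 2 shows that the linear blend can be improved for every $d\ge2$. Theorem 3, the main result, gives the best gain that can be guaranteed in high dimension. Theorem 4 treats symmetric weights in fixed dimension, and Theorem 5 treats other tensor-product estimators. Section 3 gives explicit cases, Section 4 contains the lemmas, and the theorems are proved in Section 5.

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $\mathrm{Ent}(\mu)=-\sum_j\mu_j\log\mu_j$. Second partial derivatives are denoted by $f_{st}$, and $C$ is a constant that may change from line to line.

## 2 Assumptions and main results

Given widths $b=(b_1,\dots,b_d)$, put $v=b_1\cdots b_d$ and $\tilde b=\max_sb_s$. For $k\in\mathbb Z^d$, let $\nu_k$ be the number of observations in the cell $\prod_s[(k_s-\frac12)b_s,(k_s+\frac12)b_s)$. Let $Q=[0,1]^d$ and let $A$ be a finite subset of $\mathbb Z$.

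A *rule* is a measurable map $c$ from $Q$ to the probability vectors on $A^d$ such that
$$\sum_jc_j(u)\,j=u,\qquad u\in Q.\tag{1}$$
Condition (1) says that affine functions are reproduced. Writing $x_s=(k_s+u_s)b_s$ with $k\in\mathbb Z^d$ and $u\in[0,1)^d$, we set
$$\hat f_c(x)=\frac1{\hat{\mathbf n}v}\sum_jc_j(u)\,\nu_{k+j}.\tag{2}$$
This is always a probability density.

A *blend* is a rule with $A=\{0,1\}$. In that case $\hat f_c$ agrees with the histogram at the cell centres. Every triangulation of $Q$ using only its vertices gives a blend. The LBFP corresponds to
$$\ell_j(u)=\prod_{s=1}^du_s^{j_s}(1-u_s)^{1-j_s}.$$
A blend is *symmetric* if it commutes with the permutations of the coordinates and the reflections $u_s\mapsto1-u_s$.

**Assumption 1** $\sum_{\mathbf i}\alpha(\mathbf i)<\infty$, and $P(X_{\mathbf 0}=X_{\mathbf i})=0$ for all $\mathbf i\ne\mathbf 0$.

**Assumption 2** $f\in H^2(\mathbb R^d)$, that is, $f$ and its weak derivatives of orders one and two are square integrable.

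Both follow from the hypotheses of Theorem 1 of Carbon and Duchesne (2024). All densities below are understood to satisfy Assumption 2.

Let $\gamma_{st}(u)=\sum_jc_j(u)(j_s-u_s)(j_t-u_t)$ be the covariances of the law $c(u)$. Define
$$V(c)=\int_Q\|c(u)\|^2du,$$
$$B_c(b)=\frac14\int_Q\int_{\mathbb R^d}\Big\{\sum_{s,t}b_sb_t\Big(\gamma_{st}(u)+\frac{1_{s=t}}{12}\Big)f_{st}(x)\Big\}^2dx\,du,$$
and $\beta_c=\min\{B_c(b):b_1\cdots b_d=1\}$. Note that $V(\ell)=(2/3)^d$.

**Theorem 1** *Let Assumptions 1 and 2 hold and let $c$ be a rule. If $\hat{\mathbf n}\to\infty$ and $\tilde b\to0$, then*
$$IMSE:=\int E\{\hat f_c(x)-f(x)\}^2dx=\{1+o(1)\}\Big\{\frac{V(c)}{\hat{\mathbf n}v}+B_c(b)\Big\}.$$
*Over all sequences of widths tending to zero, the smallest value of $\liminf\hat{\mathbf n}^{4/(4+d)}IMSE$ is*
$$M(c,f)=(1+d/4)\,V(c)^{4/(4+d)}(4\beta_c/d)^{d/(4+d)},$$
*and it is attained as a limit.*

We therefore define the efficiency of $c$ relative to the linear blend by
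$$\mathrm{Eff}(c,f)=\Big\{\frac{M(\ell,f)}{M(c,f)}\Big\}^{(4+d)/4}=\frac{(2/3)^d}{V(c)}\Big(\frac{\beta_\ell}{\beta_c}\Big)^{d/4}.\tag{3}$$
With optimal widths for both estimators, the LBFP asymptotically needs $\mathrm{Eff}(c,f)$ times as many observations as $\hat f_c$ to reach the same IMSE.

Two blends will be central:

- $c^*(u)$ is the probability vector of least norm on $\{0,1\}^d$ that satisfies (1);
- $c^\circ(u)$ is the one of least norm that also satisfies $\gamma_{st}(u)=0$ for all $s\ne t$.

They depend neither on $f$ nor on the data, and they are symmetric by uniqueness. The constraint polytopes vary continuously with $u$ (Hoffman 1952), so the minimizers do too. By symmetry the formulas for neighbouring boxes agree on their common face, and both estimators are continuous.

**Theorem 2**

*(i) If $d\ge3$, then $B_{c^\circ}=B_\ell$ for every $f$, and $V(c^\circ)<(2/3)^d$. Hence $\mathrm{Eff}(c^\circ,f)$ is a constant larger than 1.*

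*(ii) If $2\le d\le6$, then $\inf_f\mathrm{Eff}(c^*,f)>1$.*

*(iii) If $d=2$ and $f$ is the standard normal density, every blend that is not almost everywhere equal to $\ell$ has $B_c(b)>B_\ell(b)$ for all $b$.*

For $d=1$ there is only one blend. So, among blends, the linear one is asymptotically inadmissible exactly when $d\ge2$. Its variance can be reduced with no increase in leading bias for any density exactly when $d\ge3$.

To state the size of the gain, let
$$\kappa=\int_0^1u^u(1-u)^{1-u}du\approx0.6178,\qquad K=\frac2{e^2}\sqrt{2\pi\Big(\frac2\kappa-3\Big)}\approx0.330,$$
$$E_d=\frac1{K\sqrt d}\Big(\frac2{3\kappa}\Big)^d,\qquad\text{where }\frac2{3\kappa}\approx1.079.$$

**Theorem 3** *As $d\to\infty$, the following statements hold, with $c$ ranging over all blends.*

*(i) $\min_cV(c)=V(c^*)=\{1+o(1)\}K\sqrt d\,\kappa^d$.*

*(ii) $\mathrm{Eff}(c^*,f)=\{1+o(1)\}E_d$, uniformly in $f$.*

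*(iii) $\sup_c\mathrm{Eff}(c,f)=\{1+o(1)\}E_d$, uniformly over the densities that are even in each coordinate.*

*Consequently*
$$\sup_c\inf_f\mathrm{Eff}(c,f)\sim E_d,\qquad\text{and}\qquad\frac{M(c^*,f)}{M(\ell,f)}\to\Big(\frac{3\kappa}2\Big)^4\approx0.738\quad\text{uniformly in }f.$$

In fixed dimension there is a trade-off between variance and bias. For $d\ge2$, put
$$\Gamma(c)=\binom d2^{-1}\sum_{s<t}\int_Q\gamma_{st}(u)^2du,\qquad\Lambda_d=\frac{1440(d-1)}{45d+4}<32.$$
For $0\le\lambda<\infty$, let $c^{(\lambda)}(u)$ minimize $\|c\|^2+\lambda\binom d2^{-1}\sum_{s<t}\gamma_{st}^2$ over the laws on $\{0,1\}^d$ with mean $u$. Thus $c^{(0)}=c^*$, and we set $c^{(\infty)}=c^\circ$. These blends are again continuous and symmetric.

**Theorem 4** *Let $d\ge2$ and let $c$ be a symmetric blend. Then*
$$\inf_f\mathrm{Eff}(c,f)=\frac{(2/3)^d}{V(c)\{1+\Lambda_d\Gamma(c)\}^{d/4}}.\tag{4}$$
*Moreover, there is $\lambda\in[0,\infty]$ such that $V(c^{(\lambda)})\le V(c)$ and $B_{c^{(\lambda)}}(b)\le B_c(b)$ for all $f$ and $b$.*

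The loss suffered by the linear blend comes from its product form. Let $w$ be any rule in dimension one, and let $\ell^w_j(u)=\prod_sw_{j_s}(u_s)$, so that $V(\ell^w)=V(w)^d$. For $d\ge2$, let $c^w(u)$ be the probability vector of least norm on $A^d$ having the same bivariate margins as $\ell^w(u)$. Put
$$\kappa_w=\int_0^1\exp\{-\mathrm{Ent}(w(u))\}\,du.$$

**Theorem 5** *The estimators given by $c^w$ and $\ell^w$ have the same bivariate marginal densities, and $B_{c^w}=B_{\ell^w}$ for every $f$. Furthermore*
$$\lim_{d\to\infty}V(c^w)^{1/d}=\kappa_w,$$
*while every rule with the same univariate margins as $\ell^w$ has $V\ge\kappa_w^d$. Finally, $\kappa_w<V(w)$ unless $w(u)$ is uniform on its support for almost every $u$.*

**Remark 1** Taking $w(u)=(1-u,u)$ gives $V(c^\circ)=\kappa^{d+o(d)}$. So $c^\circ$ reaches the exponential order of $E_d$, and the limit $(3\kappa/2)^4$, while all its two-dimensional marginals are those of the LBFP.

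**Remark 2** Uniform convergence is not affected by the blend. Let $f$ be Lipschitz, let $D$ be compact, and let $D'$ be its closed neighbourhood of radius 1. For any blend, $\hat f_c(x)$ is a convex combination of values of $\hat f_\ell$ at points within distance $\|b\|$ of $x$. Hence, for $\|b\|\le1$,
$$\sup_D|\hat f_c-f|\le\sup_{D'}|\hat f_\ell-f|+C\tilde b.$$
Any uniform rate for the LBFP that is at least $\tilde b$, as are those of Carbon and Duchesne (2024), thus holds for every blend.

**Remark 3** We prove that $c^*$ beats $\ell$ for all densities when $2\le d\le6$ and when $d$ is large. For the remaining dimensions, inadmissibility rests on $c^\circ$. We do not determine the subexponential factor in $V(c^\circ)$, and we make no comparison with unbinned kernel estimators.

## 3 Applications

Here and below, $\varepsilon_s=2j_s-1$, $m_s=2u_s-1$ and $\chi_S(j)=\prod_{s\in S}\varepsilon_s$.

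### 3.1 Dimensions two and three

For $d=2$, the laws with mean $u$ are
$$c_j=\tfrac14(1+\varepsilon_1m_1+\varepsilon_2m_2+\varepsilon_1\varepsilon_2r),\qquad|m_1+m_2|-1\le r\le1-|m_1-m_2|.$$
They satisfy $\|c\|^2=(1+m_1^2+m_2^2+r^2)/4$ and $\gamma_{12}=(r-m_1m_2)/4$. The linear blend takes $r=m_1m_2$, whereas $c^*$ takes
$$r=\mathrm{sign}(m_1m_2)\,(|m_1|+|m_2|-1)_+.$$

The resulting surface has five plane facets in each box. On the central diamond $|m_1|+|m_2|\le1$, it is the least squares plane of the four heights. On each corner triangle, it is the plane through the heights at that corner and its two neighbours.

Integration gives $\int r^2=1/12$ and $\int(r-m_1m_2)^2=1/90$. Hence $V(c^*)=7/16$ and $\Gamma(c^*)=1/1440$. By (4), the guaranteed efficiency is $(64/63)(94/95)^{1/2}\approx1.0105$, so the gain in the plane is small.

For $d=3$, put $\chi=\mathrm{sign}(m_1m_2m_3)\chi_{\{1,2,3\}}$. When $m_1m_2m_3\ne0$, the laws with the bivariate margins of $\ell(u)$ have the form $\ell(u)-t\chi$. Their squared norm is $\|\ell(u)\|^2-2t|m_1m_2m_3|+8t^2$. Therefore
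$$c^\circ(u)=\ell(u)-\min\Big\{\frac{|m_1m_2m_3|}8,\ \min_{j:\chi(j)=1}\ell_j(u)\Big\}\chi .$$

### 3.2 The edge frequency polygon

At relative position $z$ in a cell, the estimator of Jones et al. (1998) gives the weights $(1-z)/2$, $1/2$, $z/2$ to three consecutive cells. This is a rule $w$ with $V(w)=5/12$. By the Cauchy–Schwarz inequality,
$$\kappa_w=\frac12\int_0^1\{z^z(1-z)^{1-z}\}^{1/2}dz\le\frac{\sqrt\kappa}2<0.394.$$
By Theorem 5, for large $d$ the efficiency of $c^w$ relative to the tensor-product edge frequency polygon exceeds $1.05^d$. The theorem applies in the same way to the frequency polygon of an averaged shifted histogram.

## 4 Preliminary lemmas

The first lemma uses the random sign argument of Rio (2017, Chapter 1).

**Lemma 1** *Under Assumption 1, $\hat{\mathbf n}v\int\mathrm{var}\,\hat f_c(x)\,dx\to V(c)$ as $\tilde b\to0$, uniformly in $\mathbf n$.*

**Proof** Let $k(x)$ be the index of the histogram cell containing $x$, and let $X'$ be an independent copy of $X_{\mathbf 0}$. For $m\in\mathbb Z^d$, put
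$$\begin{aligned}r_m(\mathbf i)&=\sum_k\mathrm{cov}\big(1_{k(X_{\mathbf 0})=k},1_{k(X_{\mathbf i})=k+m}\big)\\&=P\{k(X_{\mathbf i})-k(X_{\mathbf 0})=m\}-P\{k(X')-k(X_{\mathbf 0})=m\}.\end{aligned}$$
By (2) and stationarity,
$$\hat{\mathbf n}v\int\mathrm{var}\,\hat f_c=\sum_{j,j'}\Big(\int_Qc_jc_{j'}\Big)\sum_{\mathbf i\in\mathbb Z^N}\frac{\mathrm{Card}\{\mathcal I_{\mathbf n}\cap(\mathcal I_{\mathbf n}-\mathbf i)\}}{\hat{\mathbf n}}\,r_{j'-j}(\mathbf i).$$

Let $(\zeta_k)$ be independent symmetric signs, independent of the field. Then $r_m(\mathbf i)$ is the expectation of $\mathrm{cov}(\zeta_{k(X_{\mathbf 0})},\zeta_{k(X_{\mathbf i})-m}\mid\zeta)$. The covariance of two variables bounded by 1 is at most four times their mixing coefficient in absolute value. So $|r_m(\mathbf i)|\le4\alpha(\mathbf i)$.

For fixed $m$, the equality $k(x')-k(x)=m$ implies $\|x'-x\|\le C\tilde b$. Since there are no ties, $r_m(\mathbf i)\to0$ for $\mathbf i\ne\mathbf 0$, and $r_m(\mathbf 0)\to1_{m=0}$. Dominated convergence completes the proof. □

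**Lemma 2** *Under Assumption 2, $B_c(b)/\tilde b^4$ is bounded away from zero, and $\int(E\hat f_c-f)^2=B_c(b)+o(\tilde b^4)$ as $\tilde b\to0$.*

**Proof** The matrix $\gamma(u)$ is nonnegative definite. Plancherel's theorem therefore gives $B_c(b)\ge b_s^4\int f_{ss}^2/576$ for every $s$, and also $\int f_{ss}^2>0$. This proves the first claim.

Let $\rho_u$ be the density of $J-u+W$, where $J$ has law $c(u)$ and $W$ is independent and uniform on $[-\frac12,\frac12]^d$. It is bounded by 1 and supported in a fixed cube. Its mean is zero and its covariance matrix is $\gamma(u)+I/12$. With $bz=(b_1z_1,\dots,b_dz_d)$, we have $E\hat f_c-f=T_bf$, where
$$T_bg(x)=\int\{g(x+bz)-g(x)\}\rho_{u(x)}(z)\,dz.$$

The operator $T_b$ is bounded on $L^2$. Taylor's formula with integral remainder and Minkowski's inequality give $\|T_bg\|_{L^2}\le C\tilde b^2\|g\|_{H^2}$ for $g\in C_c^\infty$, and hence for all $g\in H^2$. Write $B_c(b;g)$ for $B_c(b)$ computed with $g$ in place of $f$. The seminorm $g\mapsto B_c(b;g)^{1/2}$ satisfies the same bound.

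For fixed $g\in C_c^\infty$, the function $T_bg$ vanishes outside a fixed compact set. With the notation of (2),
$$T_bg(x)=\frac12\sum_{s,t}b_sb_t\Big(\gamma_{st}(u)+\frac{1_{s=t}}{12}\Big)g_{st}(bk)+O(\tilde b^3).$$
Squaring and integrating box by box produces Riemann sums, and yields $\|T_bg\|_{L^2}^2=B_c(b;g)+O(\tilde b^5)$. Consequently
$$\limsup_{\tilde b\to0}\ \tilde b^{-2}\big|\|T_bf\|_{L^2}-B_c(b)^{1/2}\big|\le C\|f-g\|_{H^2}.$$
The right-hand side can be made arbitrarily small. □

Put $R_{st}=b_s^2b_t^2\int f_{st}^2$. By Plancherel's theorem, $R_{st}=b_s^2b_t^2\int f_{ss}f_{tt}$ and $0<R_{st}\le(R_{ss}+R_{tt})/2$.

**Lemma 3** *Let $d\ge2$ and let $c$ be a blend. If $c$ is symmetric, or if $f$ is even in each coordinate, then*
$$B_c(b)=B_\ell(b)+\sum_{s<t}R_{st}\int_Q\gamma_{st}^2,\qquad B_\ell(b)=\frac{49}{2880}\sum_sR_{ss}+\frac1{32}\sum_{s<t}R_{st}.\tag{5}$$
*If $c$ is symmetric, then for every $f$*
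$$\{1+\Lambda_d\Gamma(c)\}^{-d/4}\le\frac{V(c)}{(2/3)^d}\,\mathrm{Eff}(c,f)\le1.\tag{6}$$

**Proof** For a blend, $\gamma_{ss}=u_s(1-u_s)$. So $B_c(b)$ is the squared norm in $L^2(du\,dx)$ of
$$\sum_sb_s^2\,\omega(u_s)f_{ss}(x)+\sum_{s<t}b_sb_t\gamma_{st}(u)f_{st}(x),\qquad\omega(z)=\frac1{24}+\frac{z(1-z)}2.$$
If $c$ is symmetric, the first sum is invariant under all reflections of $u$. The term $(s,t)$ changes sign under the reflections of $u_s$ and $u_t$, and is invariant under the others. If $f$ is even in each coordinate, the same holds for the reflections of $x$. In both cases, the first sum and the terms $(s,t)$ are mutually orthogonal. Since $\int_0^1\omega=1/8$ and $\int_0^1\omega^2=49/2880$, we get (5). The formula for $B_\ell$ is that of Hjort (1986).

Next, $\sum_sR_{ss}\ge\frac2{d-1}\sum_{s<t}R_{st}$, which gives $\sum_{s<t}R_{st}\le\Lambda_dB_\ell$. For symmetric $c$, all the integrals $\int\gamma_{st}^2$ with $s\ne t$ equal $\Gamma(c)$. Hence $B_\ell\le B_c\le\{1+\Lambda_d\Gamma(c)\}B_\ell$, and (6) follows from (3). □

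We now turn to $c^*$. Let
$$H(u)=\mathrm{Ent}(\ell(u))=-\sum_s\{u_s\log u_s+(1-u_s)\log(1-u_s)\}.$$
For $\theta\in\mathbb R^d$, define
$$y_s=\frac1{1+e^{-\theta_s}},\qquad p_s=y_s(1-y_s),\qquad L(z)=\sum_s\theta_s(y_s-z_s),\qquad\sigma^2=\sigma(\theta)^2=\sum_sp_s\theta_s^2.$$
Then $\ell_j(y)=e^{-H(y)-L(j)}$. Since $p_s\le e^{-|\theta_s|}$, we have $p_s\theta_s^2\le1$ and $\sigma^2\le d$.

From now on $J$ has law $\ell(y)$. Thus $L(J)$ is a sum of independent centred variables, with variance $\sigma^2$. For $r=1,2$, put
$$g_r(x)=(2-x)_+^re^x,\qquad Z_r=Eg_r(L(J))=e^{-H(y)}\sum_j\{2-L(j)\}_+^r>0.$$
Finally, consider the probability vector
$$q_j^\theta=\frac{e^{-H(y)}\{2-L(j)\}_+}{Z_1}=\frac{\ell_j(y)\,g_1(L(j))}{Z_1}.\tag{7}$$

**Lemma 4** *For every $u\in Q$ there is $\theta$ such that $q^\theta$ has mean $u$. For any such $\theta$, we have $c^*(u)=q^\theta$ and*
$$\|c^*(u)\|^2\le e^{-H(u)}\,\frac{g_1(2-Z_2/Z_1)}{Z_1}.\tag{8}$$

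**Proof** We begin with the argument familiar from the optimality of the kernel of Epanechnikov (1969). Let $q_j=\psi(j)_+$ be a probability vector with mean $u$, where $\psi$ is affine. Every probability vector $c$ with mean $u$ satisfies
$$\sum_jc_jq_j\ge\sum_jc_j\psi(j)=\psi(u)=\sum_jq_j\psi(j)=\|q\|^2.$$
Hence $\|c\|\ge\|q\|$, and $q=c^*(u)$. This applies to $q^\theta$.

Conversely, the constraints defining $c^*(u)$ are linear. The Kuhn–Tucker conditions give $c_j^*(u)=\psi(j)_+$ for some affine $\psi$, and $\psi(u)=\|c^*(u)\|^2>0$. Take $\theta=\lambda\nabla\psi$. As $\lambda\to\infty$, $\psi(y)\to\max_Q\psi>0$. By continuity, $\lambda\psi(y)=2$ for some $\lambda>0$. For this value $2-L=\lambda\psi$, so $c^*(u)=q^\theta$.

For (8), put $x=L(u)=\sum_jq_j^\theta L(j)=2-Z_2/Z_1$. Then
$$\|q^\theta\|^2=e^{-H(y)}Z_2/Z_1^2=e^{-H(y)}(2-x)/Z_1.$$
Gibbs' inequality gives $H(u)\le-\sum_j\ell_j(u)\log\ell_j(y)=H(y)+x$, and (8) follows. □

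The next bound is crude, but it holds at every point.

**Lemma 5** *For all $u\in Q$, $\|c^*(u)\|^2\le8e(d+1)^6e^{-H(u)}$.*

**Proof** Since $g_1\le e$, it suffices by (8) to show that $Z_1\ge\frac18(d+1)^{-6}$ for every $\theta$. Let $J'$ be an independent copy of $J$, and put
$$L_k=L(J_1',\dots,J_k',J_{k+1},\dots,J_d),\qquad0\le k\le d.$$
Each $L_k$ has the law of $L(J)$, and $L_0$ and $L_d$ are independent. By Cantelli's inequality, $P(L_0\le1,\ L_d\ge-1)\ge(d+1)^{-2}$.

Let $h=\log\{4(d+1)^3\}$. The event $|L_k-L_{k-1}|>h$ requires $|\theta_k|>h$ and $J_k\ne J_k'$, so its probability is at most $2e^{-h}$. Therefore, with probability at least $\frac12(d+1)^{-2}$, we have $L_0\le1$, $L_d\ge-1$, and no step larger than $h$.

On that event, the last $L_k$ that is at most 1 lies in $[-h,1]$. A union bound gives $P\{-h\le L(J)\le1\}\ge\frac12(d+1)^{-3}$. As $g_1\ge e^{-h}$ on $[-h,1]$, the claim follows. □

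A sharp bound requires $L(J)$ to be far from a lattice variable. Put
$$\Phi(t)=\Big\{\sum_sp_s\sin^2(t\theta_s/2)\Big\}^{1/2},\qquad T=d^{1/3}.$$
We call $\theta$ *regular* if
$$\max_s|\theta_s|\le2d^{1/6}\qquad\text{and}\qquad\Phi(t)^2\ge\eta d\min(t^2,1)\quad\text{for }|t|\le T,\tag{9}$$
where $\eta>0$ is the absolute constant fixed in Lemma 6. Letting $t\to0$ shows that then $\sigma^2\ge4\eta d$. For $u\in(0,1)^d$, let
$$\vartheta_s=\vartheta_s(u)=\log\frac{u_s}{1-u_s},\qquad\Theta(u)=\{\theta:\max_s|\theta_s-\vartheta_s|\le d^{-1/2}\}.$$
The constants implied in the next three lemmas are absolute.

**Lemma 6** *There are $\eta>0$ and Borel sets $G_d\subset(0,1)^d$ with the following properties for large $d$. If $u\in G_d$, every $\theta\in\Theta(u)$ is regular. If $U_1,\dots,U_d$ are i.i.d. on $(0,1)$ with a density between $1/2$ and $2$, then $P(U\notin G_d)=O(de^{-d^{1/6}})$.*

**Proof** Let $F_0=[1,2]$ and, for $t\ge1$, let $F_t=\{z\in[0,2\pi]:|\sin(tz/2)|\ge1/2\}$. Counting full periods shows that $F_t$ has length at least $2\pi/3$. Hence $P\{\vartheta_s(U)\in F_t\}\ge\eta_0$ for $t=0$ and all $t\ge1$, with $\eta_0>0$ absolute.

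Let $\mathcal T$ consist of 0 and the multiples of $1/100$ in $[1,T]$. Let $G_d$ be the set of $u$ such that $\max_s|\vartheta_s|\le d^{1/6}$ and each $F_t$, $t\in\mathcal T$, contains $\vartheta_s$ for at least $\eta_0d/2$ indices $s$. By Hoeffding's inequality,
$$P(U\notin G_d)\le4de^{-d^{1/6}}+100\,Te^{-\eta_0^2d/2}.$$

Let $u\in G_d$ and $\theta\in\Theta(u)$. The first condition in (9) is clear. For the second, we may take $t\ge0$.

If $t\le1$, the indices with $\vartheta_s\in F_0$ have $\theta_s\in[1/2,3]$, and so $\sin^2(t\theta_s/2)\ge t^2/(4\pi^2)$.

If $1\le t\le T$, choose $t'\in\mathcal T$ within $1/100$ of $t$. The indices with $\vartheta_s\in F_{t'}$ satisfy, for large $d$,
$$|t\theta_s-t'\vartheta_s|/2\le Td^{-1/2}/2+\pi/100\le1/4,$$
and so $|\sin(t\theta_s/2)|\ge1/4$.

In both cases these indices have $|\theta_s|\le7$, so that $p_s$ is bounded below. This proves (9). □

**Lemma 7** *Let $\theta$ be regular, let $S$ be a set of at most two indices, and let $L^S=\sum_{s\notin S}\theta_s(y_s-J_s)$. For $r=1,2$ and $|x|\le4d^{1/6}$,*
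$$Eg_r(L^S+x)=\frac{r!\,e^2}{\sigma\sqrt{2\pi}}\{1+O(d^{-3/5})\}.$$

**Proof** The Fourier transform $\hat g_r(t)=\int g_r(z)e^{-itz}dz=r!\,e^{2(1-it)}(1-it)^{-r-1}$ is integrable. If $\phi$ is the characteristic function of $L^S$, then
$$Eg_r(L^S+x)=\frac1{2\pi}\int\mathrm{Re}\{\hat g_r(t)e^{itx}\phi(t)\}\,dt.\tag{10}$$
The factor of index $s$ in $\phi$ has squared modulus $1-4p_s\sin^2(t\theta_s/2)$. At most two factors are omitted and $p_s\le1/4$, so
$$|\phi(t)|\le\exp\{1-2\Phi(t)^2\}.\tag{11}$$
Put $t_0=d^{-1/2}\log d$. We split the integral (10) into three ranges.

*The range $|t|\le t_0$.* For $k=2,3,4$, $E|\theta_s(y_s-J_s)|^k\le p_s|\theta_s|^k\le C$. The variance of $L^S$ differs from $\sigma^2$ by at most 2. Hence
$$\log\phi(t)=-\sigma^2t^2/2+i\xi t^3+O(t^2+dt^4),$$
with $\xi$ real and $\xi=O(d)$. The modulus of $\hat g_r(t)e^{itx}\phi(t)$ is therefore $r!\,e^2e^{-\sigma^2t^2/2}\{1+O(d^{-1}\log^4d)\}$. Its argument is
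$$O\{|t|(1+|x|)+d|t|^3\}=O(d^{-1/3}\log d).$$
The cosine of this argument is $1+O(d^{-3/5})$. As $\sigma^2t_0^2\ge4\eta\log^2d$, this range contributes the stated main term, with relative error $O(d^{-3/5})$.

*The range $t_0<|t|\le T$.* By (9) and (11), $|\phi(t)|\le\exp(1-2\eta\log^2d)$. The contribution is smaller than any power of $1/d$.

*The range $|t|>T$.* Let $I$ be a closed interval of length $T$, and let $t_1$ minimize $\Phi$ on $I$. The inequality $|\sin(z-z')|\le|\sin z|+|\sin z'|$ and Minkowski's inequality give, for $t\in I$,
$$\Phi(t-t_1)\le\Phi(t)+\Phi(t_1)\le2\Phi(t).$$
Using (9) and (11), we obtain
$$\int_I|\phi|\le e\int_{-T}^T\exp\{-\eta d\min(t^2,1)/2\}\,dt=O(d^{-1/2}).$$
On $\pm[kT,(k+1)T]$ we have $|\hat g_r|\le C(kT)^{-2}$. Summing over $k\ge1$ gives a contribution $O(d^{-1/2}d^{-2/3})$. The main term is of order $d^{-1/2}$, so the lemma follows. □

The law $q^{\vartheta(u)}$ has mean close to $u$, but not exactly $u$. A fixed point argument removes the discrepancy.

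**Lemma 8** *For large $d$, all $u\in G_d$ and all $s\ne t$, the blend $c^*$ satisfies*
$$\|c^*(u)\|^2=\frac{2\sqrt{2\pi}}{e^2}\,\sigma(\vartheta(u))\,e^{-H(u)}\{1+O(d^{-1/2})\},\qquad\gamma_{st}(u)=O(d^{-3/5}).$$

**Proof** For the lower bound, take $\theta=\vartheta(u)$, so that $y=u$ and $L(u)=0$. Then
$$2=\sum_jc_j^*(u)\{2-L(j)\}\le\sum_jc_j^*(u)\{2-L(j)\}_+\le\|c^*(u)\|\,(e^{H(u)}Z_2)^{1/2}.$$
Lemma 7, with $r=2$, $S$ empty and $x=0$, gives the required bound.

Now let $\theta\in\Theta(u)$ be arbitrary. Fixing $J_s=j_s$ for $s\in S$, where $\mathrm{Card}(S)\le2$, turns $L(J)$ into $L^S+x$ with $|x|\le4d^{1/6}$. By (7) and Lemma 7, the margin of $q^\theta$ on $S$ gives these values the probability
$$\{1+O(d^{-3/5})\}\prod_{s\in S}y_s^{j_s}(1-y_s)^{1-j_s}.\tag{12}$$
In particular, the log-odds of the $s$-th margin of $q^\theta$ is $\theta_s+\delta_s(\theta)$, where $\delta_s$ is continuous and $\delta_s=O(d^{-3/5})$.

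For large $d$, the map $\theta\mapsto\vartheta(u)-\delta(\theta)$ thus sends the cube $\Theta(u)$ into itself. By Brouwer's theorem it has a fixed point $\theta$. For this $\theta$ the mean of $q^\theta$ is exactly $u$, and $c^*(u)=q^\theta$ by Lemma 4. The bound on $\gamma_{st}$ follows from (12).

By Lemma 7, $2-Z_2/Z_1=O(d^{-3/5})$. Since $g_1(0)=2$, inequality (8) becomes
$$\|c^*(u)\|^2\le2e^{-2}\sqrt{2\pi}\,\sigma(\theta)e^{-H(u)}\{1+O(d^{-3/5})\}.$$
Finally, $p_s\theta_s^2$ is a Lipschitz function of $\theta_s$. So $\sigma(\theta)^2=\sigma(\vartheta)^2+O(d^{1/2})$, while $\sigma(\vartheta)^2\ge4\eta d$. This gives the upper bound. □

## 5 Proofs

**Proof of Theorem 1** The expansion follows from Lemmas 1 and 2. By Lemma 2, $\beta_c$ is attained and positive. Since $B_c$ is homogeneous of degree 4, its minimum under the constraint $v=t^d$ is $\beta_ct^4$. The function $V(c)/(\hat{\mathbf n}t^d)+\beta_ct^4$ is smallest when $t^{4+d}=dV(c)/(4\beta_c\hat{\mathbf n})$. Its minimum is $M(c,f)\hat{\mathbf n}^{-4/(4+d)}$, and the minimizing widths tend to zero. □

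**Proof of Theorem 2** The vectors $\chi_S$ are orthogonal, with squared norm $2^d$. Let $S$ be nonempty and $u\in(0,1)^d$. For small $|t|$, $\ell(u)+t\chi_S$ is a probability vector. It has the same margins as $\ell(u)$ of every order less than $\mathrm{Card}(S)$, and its squared norm is
$$\|\ell(u)\|^2+2t\prod_{s\in S}m_s+2^dt^2.$$
For almost every $u$, this can be made smaller than $\|\ell(u)\|^2$.

(i) Taking $S=\{1,2,3\}$ gives $V(c^\circ)<V(\ell)$. The blends $c^\circ$ and $\ell$ have the same covariances, so $B_{c^\circ}=B_\ell$.

(ii) Taking $S=\{1,2\}$ gives $\Delta:=V(\ell)-V(c^*)>0$. The vector $c^*(u)$ is the projection of the origin on a convex set containing $\ell(u)$. Hence
$$\|\ell(u)-c^*(u)\|^2\le\|\ell(u)\|^2-\|c^*(u)\|^2.$$
For $s<t$, the inner product of $c^*(u)-\ell(u)$ with $\chi_{\{s,t\}}$ is $4\gamma_{st}(u)$. Bessel's inequality and integration over $Q$ give $8d(d-1)\Gamma(c^*)\le2^d\Delta$. Thus
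$$\frac d4\Lambda_d\Gamma(c^*)\le\frac{45\cdot2^d\Delta}{45d+4}<\frac{2^d\Delta}d.$$
Also $\log\{V(\ell)/V(c^*)\}\ge\Delta/V(\ell)$. By (6), for every $f$,
$$\log\mathrm{Eff}(c^*,f)\ge\Delta\{(3/2)^d-2^d/d\}.$$
The right-hand side is positive for $d=2,\dots,6$.

(iii) When $d=2$, a law on $\{0,1\}^2$ is determined by its mean and its covariance. So $\int\gamma_{12}^2>0$, and (5) applies. □

**Proof of Theorem 3** (i) By definition, $c^*$ minimizes the integrand of $V$ at every point. Let $g(z)=z^z(1-z)^{1-z}$, which lies in $[1/2,1]$. Let $U_1,\dots,U_d$ be i.i.d. with density $g/\kappa$, which lies in $[1/2,2]$. Then
$$V(c^*)=\kappa^d\,E\{e^{H(U)}\|c^*(U)\|^2\}.$$
By Lemmas 5 and 6, the event $U\notin G_d$ contributes $o(1)$ to the expectation. By Lemma 8,
$$\kappa^{-d}V(c^*)=\{1+o(1)\}\,2e^{-2}\sqrt{2\pi}\,E\{\sigma(\vartheta(U))1_{U\in G_d}\}+o(1).$$

Now $\sigma(\vartheta(U))^2$ is a sum of $d$ bounded i.i.d. variables. If $\tau$ is their mean, the law of large numbers shows that the last expectation is equivalent to $\sqrt{\tau d}$.

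To compute $\tau$, write $\vartheta(z)=\log\{z/(1-z)\}$. Then $g'=\vartheta g$ and $g(0)=g(1)=1$. Two integrations by parts give
$$\kappa\tau=\int_0^1z(1-z)\vartheta g'=-\int_0^1\{(1-2z)\vartheta+1\}g=-\kappa-\int_0^1(1-2z)g'=2-3\kappa.$$
Hence $2e^{-2}\sqrt{2\pi\tau}=K$. Since $\tau>0$, this also proves that $\kappa<2/3$.

(ii) Apply Lemma 6 with the uniform density. Together with Lemma 8 and $|\gamma_{st}|\le1/4$, it gives $\Gamma(c^*)=O(d^{-6/5})$. Therefore
$$\{1+\Lambda_d\Gamma(c^*)\}^{-d/4}=1-O(d^{-1/5}).$$
This bound does not involve $f$, and the claim follows from (6) and (i).

(iii) If $f$ is even in each coordinate, (5) gives $\beta_c\ge\beta_\ell$ for every blend. So
$$\mathrm{Eff}(c,f)\le(2/3)^d/V(c^*)=\{1+o(1)\}E_d.$$
The matching lower bound is (ii).

The two consequences follow from (ii), from (iii) applied to the standard normal density, and from (3). □

**Proof of Theorem 4** By (6), the left-hand side of (4) is at least the right-hand side. For the converse, take $f$ proportional to $e^{-\|x\|^2/2}(1+\prod_s\cos hx_s)$. As $h\to\infty$, the Riemann–Lebesgue lemma shows that $h^{-4}\int f_{11}^2$ and $h^{-4}\int f_{12}^2$ have the same positive limit.

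This density is invariant under permutations of the coordinates. By (5) and the inequality between arithmetic and geometric means, both $\beta_c$ and $\beta_\ell$ are attained at $b=(1,\dots,1)$. Consequently
$$\frac{\beta_c}{\beta_\ell}\to1+\frac{\binom d2\Gamma(c)}{\frac{49}{2880}d+\frac1{32}\binom d2}=1+\Lambda_d\Gamma(c),$$
which proves (4).

For fixed $u$, $c^{(\lambda)}(u)$ is continuous in $\lambda\in[0,\infty)$, by compactness and uniqueness of the minimizer. Its penalized criterion is at most $\|c^\circ(u)\|^2$. So every limit point as $\lambda\to\infty$ has zero off-diagonal covariances and norm at most $\|c^\circ(u)\|$, and must equal $c^\circ(u)$. By dominated convergence, $\Gamma(c^{(\lambda)})$ is continuous on $[0,\infty]$, with end values $\Gamma(c^*)$ and 0.

If $\Gamma(c)\ge\Gamma(c^*)$, take $\lambda=0$. Otherwise choose $\lambda$ such that $\Gamma(c^{(\lambda)})=\Gamma(c)$. In both cases, integrating the minimizing property of $c^{(\lambda)}$ gives $V(c^{(\lambda)})\le V(c)$. Formula (5) gives $B_{c^{(\lambda)}}\le B_c$. □

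**Proof of Theorem 5** Integrate (2) over all coordinates other than $x_s$ and $x_t$. After summation over the corresponding cell indices, the counts depend on $j$ only through $(j_s,j_t)$. So only the $(s,t)$ margin of the rule appears, and the first assertion follows. The covariances of the two rules also coincide, whence $B_{c^w}=B_{\ell^w}$.

By Jensen's inequality, every probability vector satisfies $\|\mu\|^2\ge e^{-\mathrm{Ent}(\mu)}$, with equality only if it is uniform on its support. This gives the comparison of $\kappa_w$ with $V(w)$. Combined with the subadditivity of entropy, it gives the lower bound $V\ge\kappa_w^d$.

For the upper bound, fix $\delta\in(0,1)$. We construct a law of small norm with pairwise independent coordinates, in three steps.

*Step 1: rational margins.* To each rational probability vector $z$ on $A$, attach the set of probability vectors $\mu$ such that
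$$\mu_a>(1-\delta)z_a\ \text{ whenever }z_a>0,\qquad|\mathrm{Ent}(\mu)-\mathrm{Ent}(z)|<\delta.$$
These sets are open. They cover the simplex, since $z$ can be taken close to $\mu$ with the same support. So a finite family $\mathcal Z$ suffices. Given $u$, choose for each $s$ a vector $z^s\in\mathcal Z$ whose set contains $w(u_s)$.

*Step 2: blocks.* Let $m\ge2$ be a multiple of all the denominators in $\mathcal Z$, and let $z\in\mathcal Z$. Draw $Y$ with law $z$, and put
$$n_a=m1_{Y=a}+(m^2-m)z_a,\qquad a\in A.$$
Arrange $n_a$ copies of each symbol $a$ in uniformly random order. This gives a random vector in $A^{m^2}$.

The counts $(n_a)$ have the mean and covariance of the multinomial law with parameters $m^2$ and $z$. Two distinct positions therefore carry the symbols $a$ and $a'$ with probability
$$\frac{E(n_an_{a'}-1_{a=a'}n_a)}{m^2(m^2-1)}=z_az_{a'}.$$

The number of arrangements is at least $(m^2+1)^{-\mathrm{Card}(A)}\exp\{m^2\mathrm{Ent}(n/m^2)\}$ (Cover and Thomas 2006, Theorem 11.1.3). Moreover $|n_a/m^2-z_a|\le1/m$. We can thus fix $m$, depending only on $\delta$ and $A$, so that every atom of the block law is at most $\exp[-m^2\{\mathrm{Ent}(z)-\delta\}]$ for all $z\in\mathcal Z$.

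Group the coordinates having the same $z^s$ into independent blocks of this kind. Fewer than $m^2\mathrm{Card}(\mathcal Z)$ coordinates remain, and we draw them independently with laws $z^s$. The resulting law $\mu$ on $A^d$ has pairwise independent coordinates with margins $z^s$. It satisfies
$$\|\mu\|^2\le\max_j\mu_j\le C_\delta\exp\Big\{2\delta d-\sum_s\mathrm{Ent}(w(u_s))\Big\},$$
where $C_\delta$ depends on neither $u$ nor $d$.

*Step 3: exact margins.* Independently for each $s$, with probability $\delta$, replace the $s$-th coordinate by a draw from the probability vector $\{w(u_s)-(1-\delta)z^s\}/\delta$. The margins become $w(u_s)$, and pairwise independence is preserved.

On laws, this operation is the tensor product of $d$ linear maps, each of Euclidean operator norm at most $1+\delta\,\mathrm{Card}(A)^{1/2}$. The new law is a competitor in the definition of $c^w(u)$. Integrating the resulting bound on $\|c^w(u)\|^2$, we find
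$$V(c^w)\le C_\delta\Big[e^{2\delta}\{1+\delta\,\mathrm{Card}(A)^{1/2}\}^2\kappa_w\Big]^d.$$
Letting $d\to\infty$ and then $\delta\to0$ completes the proof. □

## References

Bertrand, P. (2026). Maximizing Rényi entropy over the transportation polytope: Structure and algorithm. arXiv:2601.09347.

Bunte, C., Lapidoth, A. (2016). Maximum Rényi entropy rate. *IEEE Transactions on Information Theory*, *62*, 1193–1205.

Calvillo, G., Romero, D. (2016). On the closest point to the origin in transportation polytopes. *Discrete Applied Mathematics*, *210*, 88–102.

Carbon, M. (2006). Polygone des fréquences pour des champs aléatoires. *Comptes Rendus de l'Académie des Sciences de Paris, Série I*, *342*, 693–696.

Carbon, M., Duchesne, T. (2024). Multivariate frequency polygon for stationary random fields. *Annals of the Institute of Statistical Mathematics*, *76*, 263–287.

Carbon, M., Francq, C., Tran, L.T. (2010). Asymptotic normality of frequency polygons for random fields. *Journal of Statistical Planning and Inference*, *140*, 502–514.

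Carbon, M., Garel, B., Tran, L.T. (1997). Frequency polygons for weakly dependent processes. *Statistics and Probability Letters*, *33*, 1–13.

Cover, T.M., Thomas, J.A. (2006). *Elements of information theory* (2nd ed.). Wiley.

El Machkouri, M. (2013). On the asymptotic normality of frequency polygons for strongly mixing spatial processes. *Statistical Inference for Stochastic Processes*, *16*, 193–206.

Epanechnikov, V.A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and Its Applications*, *14*, 153–158.

Gupta, M.R., Gray, R.M., Olshen, R.A. (2006). Nonparametric supervised learning by linear interpolation with maximum entropy. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *28*, 766–781.

Hjort, N.L. (1986). On frequency polygons and averaged shifted histograms in higher dimensions. Technical Report No. 22, Stanford University.

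Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, *49*, 263–265.

Jones, M.C., Samiuddin, M., Al-Harbey, A.H., Maatouk, T.A.H. (1998). The edge frequency polygon. *Biometrika*, *85*, 235–239.

Rio, E. (2017). *Asymptotic theory of weakly dependent random processes*. Springer.

Scott, D.W. (1985a). Frequency polygons: Theory and application. *Journal of the American Statistical Association*, *80*, 348–354.

Scott, D.W. (1985b). Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. *Annals of Statistics*, *13*, 1024–1040.

Scott, D.W. (2015). *Multivariate density estimation: Theory, practice, and visualization* (2nd ed.). Wiley.

Terrell, G.R. (1983). The multilinear frequency spline. Technical Report, Rice University.
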